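# Difference Inequalities That Force Sparse Optimal Strategies

Claude

*Autonomous unpublished manuscript*

Suppose every column of a matrix game satisfies a fixed linear difference inequality with characteristic polynomial $p$. We ask how many rows the maximizing player may need to mix. When no root of $p$ is a positive root times a nontrivial root of unity, a vanishing proportion of the rows always suffices if and only if certain Laurent expansions of $1/p$ exist and have nonnegative coefficients. When no other root shares the modulus of a positive root, the same condition holds if and only if a bounded number of rows suffices. For a five-term inequality, the number needed is shown to grow logarithmically.

## 1. INTRODUCTION

Consider a $(1+m)\times n$ matrix game $A=[a(r,j)]$ in which the maximizer, Player 1, chooses a row $r\in I_m=\{0,\dots,m\}$. Benjamin and Goldman [1] showed that if the columns are concave,

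$$a(r,j)-2a(r+1,j)+a(r+2,j)\le0, \tag{1}$$

then Player 1 can play optimally with at most two consecutive rows. A test on neighboring entries thus limits the size of an optimal strategy, however large the matrix.

One might expect some such limit to survive if the columns become concave only after smoothing by a moving average. For the weights $(1,1,1)$ it does. For the weights $(1,1,2)$ or $(1,3,1)$, as we shall see, a fixed proportion of all the rows may be needed. This leads us to ask exactly which inequalities can take the place of (1).

Let $p(z)=\sum_{i=0}^d p_iz^i$ be a real polynomial with $p_0p_d\ne0$. Call $A$ a *$p$-game* if

$$\sum_{i=0}^d p_i\,a(r+i,j)\le0\qquad(0\le r\le m-d,\ \text{all } j). \tag{2}$$

We assume throughout that $p(1)=0$, since otherwise adding a constant turns any matrix into a $p$-game. Let $K_p(m)$ be the least $K$ such that, in every $p$-game with row set $I_m$, Player 1 has an optimal strategy using at most $K$ rows.

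Our answer uses three definitions.

- We call $p$ *inverse-positive* if, for every $\lambda>0$ with $p(\lambda)>0$, it has no root of modulus $\lambda$ and the Laurent expansion of $1/p$ on $|z|=\lambda$ has nonnegative coefficients.
- A root $\zeta$ is *tied* if $\zeta\ne|\zeta|$ and $|\zeta|$ is also a root.
- We call $p$ *aperiodic* if $\zeta/|\zeta|$ is not a root of unity for any tied root $\zeta$.

If $p$ is not inverse-positive, then $K_p(m)$ has order $m$. If it is inverse-positive, then $K_p(m)$ is bounded when there are no tied roots, and is $o(m)$ when $p$ is aperiodic. The distinction between these last two conclusions is real: the growth can be logarithmic, or nearly linear along a subsequence, depending on the continued fraction of an angle.

The closest earlier results concern concavity and its higher-order versions. Matrix games with concave columns are also treated by Howard [4] and Radzik [9]. For games on the square whose payoff has a $k$th derivative of constant sign in one variable, Glicksberg [2] bounded the size of optimal strategies; see also Karlin [5]. The appendix of [1] suggests weakening (1) and points to [2]. The discrete counterpart of the derivative test is $p=\pm(z-1)^k$. There, as whenever all roots are positive, Rolle's theorem and the theory of disconjugacy [3] apply. We know of no earlier criterion that allows negative or nonreal roots. For such $p$ the columns can oscillate arbitrarily often.

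Section 2 proves the general results. Section 3 works out a family of five-term inequalities, including the moving averages above. The appendix shows that aperiodicity cannot simply be dropped.

## 2. ANALYSIS

Write $Eg(r)=g(r+1)$. Call $g:I_m\to[0,\infty)$ *admissible* if $p(E)g>0$ on $I_{m-d}$. The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they and all implied constants depend only on $p$.

We first turn the problem into one of counting zeros.

**LEMMA 1:** $K_p(m)$ is the largest number of zeros of an admissible function on $I_m$.

**PROOF:** Let $g$ be admissible, with nonempty zero set $S$. For each $s\in S$, form a column by adding $\varepsilon$ to the $s$th entry of $-g$. For small $\varepsilon>0$ this gives a $p$-game. The uniform distribution on $S$ guarantees $\varepsilon/|S|$. A strategy that omits $s\in S$ earns at most $0$ against column $s$. Hence $K_p(m)\ge|S|$.

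Conversely, take any $p$-game, solve $p(E)f=1$ recursively, and subtract $\varepsilon f$ from each column. Let $v$ be the new value and $y$ an optimal strategy for Player 2. Since $p(1)=0$, the function

$$g(r)=v+\varepsilon f(r)-\sum_j a(r,j)y_j$$

is admissible. Optimal strategies for Player 1 in the perturbed game use only zeros of $g$. As $\varepsilon\to0$, a subsequence of these strategies converges to an optimal strategy of the original game, and the bound on the support persists. ■

The necessity of inverse-positivity now comes quickly.

**THEOREM 1:** If $p$ is not inverse-positive, then $K_p(m)\ge cm$.

**PROOF:** Let the definition fail at $\lambda$, where $p(\lambda)>0$.

Suppose first that $\lambda e^{\mathrm i\theta}$ is a root. Put $w(r)=1-\cos r\theta$, so that $p(E)(\lambda^rw)=p(\lambda)\lambda^r$. Choose $\eta>0$ with $\eta\sum|p_i|\lambda^i<p(\lambda)$, and replace by zero each value of $w$ below $\eta$. Then $\lambda^rw$ remains admissible. Its zeros have positive density, by periodicity or equidistribution.

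Otherwise $1/p(z)=\sum_k\gamma_kz^{-k}$ on $|z|=\lambda$, with some coefficient negative. The sequence $p(E)\gamma$ equals $1$ at $0$ and vanishes elsewhere. Define the $L$-periodic function

$$w(r)=\sum_{k\equiv r\ (\mathrm{mod}\ L)}\gamma_k\lambda^{-k}.$$

By absolute convergence, $\min w<0$ for large $L$. Also $p(E)(\lambda^rw)\ge0$, because $\lambda^rw(r)=\sum_j\lambda^{-jL}\gamma_{r+jL}$. Thus $\lambda^r(w-\min w)$ is admissible and has a zero in every period. ■

Our main results are two converses, together with a result separating them. Write $\|x\|$ for the distance from $x$ to the nearest integer. Recall that $\alpha$ is *badly approximable* if $\inf_{q\ge1}q\|q\alpha\|>0$.

**THEOREM 2:** If $p$ is inverse-positive and has no tied roots, then $K_p(m)$ is bounded.

**THEOREM 3:** If $p$ is inverse-positive and aperiodic, then $K_p(m)=o(m)$.

**THEOREM 4:** Suppose $p$ has a simple positive root $\rho$ and a root $\rho e^{2\pi\mathrm i\alpha}$ with $\alpha$ irrational. Then $K_p(m)$ is unbounded. More precisely:

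(a) If $q\ge2$ is an integer and $\|q\alpha\|$ is sufficiently small, then $K_p(m)\ge m/q$ for $m=\lfloor1/(4\|q\alpha\|)\rfloor$.

(b) If $\alpha$ is badly approximable, then $K_p(m)\ge c\log m$.

Combining the four theorems gives a classification.

**COROLLARY:** Let $p$ be aperiodic. Then $K_p(m)=o(m)$ if and only if $p$ is inverse-positive. If in addition its positive roots are simple, then $K_p(m)$ is bounded if and only if $p$ is inverse-positive and has no tied roots.

For instance, take $p=(z-1)^3(z+t)$ with $t>0$. Only $\lambda>1$ need be considered. For $t>1$ the root $-t$ violates inverse-positivity, and $K_p(m)$ has order $m$. For $t<1$ the series $1/((1-w)(1+tw))$ has positive coefficients, so $p$ is inverse-positive and $K_p(m)$ is bounded.

To prove Theorems 2 and 3, we smooth $g$ and cut $I_m$ into a few intervals on which the growth rate of the smoothed function is controlled. Sorting solutions by the signs of their differences is a familiar device of oscillation theory, as in Kiguradze's lemma [6].

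Write $p=PQ$, where $P$ is monic and contains exactly the positive roots, with their multiplicities. Let $s$ be the sign of $Q$ on $[0,\infty)$. By Pólya's theorem [8], a polynomial positive on $[0,\infty)$ has all its coefficients positive after multiplication by any sufficiently high power of $1+z$. Fix $N\ge d$ so that

$$W=s(1+z)^NQ$$

has positive coefficients, and let $D=\deg W\ge N$. For admissible $g$, put

$$u=p(E)g,\qquad U=(1+E)^Nu,\qquad G=W(E)g.$$

Since $g$ cannot vanish at $d+1$ consecutive points, on $I_{m-d-N}$ we have

$$sP(E)G=U\ge u>0,\qquad G>0,\qquad g(r+i)\le CG(r)\quad(0\le i\le D). \tag{3}$$

For each monic divisor $\Pi$ of $P$, define

$$f_\Pi=(p/\Pi)(E)g,\qquad F_\Pi=(1+E)^Nf_\Pi.$$

Thus $f_1=u$, $F_1=U$ and $F_P=sG$. An interval of integers in $I_{m-d-N}$ is *regular* if each $f_\Pi$ and each $F_\Pi$ has constant nonzero sign on it.

**LEMMA 2:** $I_m$ can be partitioned into $O(1)$ regular intervals and $O(1)$ single points.

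**PROOF:** If $\sigma>0$ and $(E-\sigma)\varphi$ has constant nonzero sign on an interval, then $\varphi(r)\sigma^{-r}$ is strictly monotone there. After at most one point is removed, the interval splits into at most two on which $\varphi$ has constant nonzero sign. Start with $u$ and $U$, and apply this to the remaining functions in order of increasing $\deg\Pi$. ■

The positive roots divide $(0,\infty)$ into open intervals, which we call *gaps*. For a positive root $\sigma$ we have $F_{P/(z-\sigma)}=s(E-\sigma)G$. Hence each regular interval $J=[r_0,r_1]$ has a gap $(\rho,\tau)$ such that

$$\rho<G(r+1)/G(r)<\tau\qquad(r\in J). \tag{4}$$

Terms involving $\rho$ are to be omitted when $\rho=0$, and those involving $\tau$ when $\tau=\infty$. These cases cannot both occur, since $1$ is a root.

Call $J$ *coherent* if, for every $\Pi$, both $f_\Pi$ and $F_\Pi$ have on $J$ the sign that $\Pi$ has on the gap. Taking $\Pi=P$ shows that $p$ is then positive on the gap. On the other regular intervals, $U$ is small in total.

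**LEMMA 3:** Let $J=[r_0,r_1]$ be regular but not coherent. Put $J'=[r_0+L,r_1-L]$, where $L=2d+N+1$. If $J'$ is nonempty, then for some positive root $\sigma$,

$$\sum_{r\in J'}U(r)\sigma^{-r}\le C\min_{r\in J'}G(r)\sigma^{-r}. \tag{5}$$

**PROOF:** Choose a function $\varphi=f_\Pi$ or $F_\Pi$ with the wrong sign, with $\deg\Pi$ least. Then $\Pi\ne1$. Let $\sigma$ be a root of $\Pi$, so that $\psi=(E-\sigma)\varphi$ has the sign prescribed for $\Pi/(z-\sigma)$. Note that $U(r)$ is a fixed linear combination of $\psi(r),\dots,\psi(r+d+N)$. Also $|\varphi(r)|\le C(G(r)+G(r+d))$, by (3).

If $\sigma\le\rho$, then $\varphi$ and $\psi$ have opposite signs. So $|\varphi(r)|\sigma^{-r}$ decreases on $J$, in steps of $|\psi(r)|\sigma^{-r-1}$. By telescoping, the left side of (5) is at most $C|\varphi(r_0)|\sigma^{-r_0}$. Since $G(r)\sigma^{-r}$ increases, (5) follows.

If $\sigma\ge\tau$, the signs agree and $|\varphi(r)|\sigma^{-r}$ increases by the same steps. Telescoping up to $r_1-d$ bounds the left side by $C|\varphi(r_1-d)|\sigma^{-(r_1-d)}$. Now $G(r)\sigma^{-r}$ decreases, and (5) follows again. ■

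For coherent intervals we use variation of constants. Suppose $p$ is inverse-positive and is positive on the gap $(\rho,\tau)$. Then

$$1/p(z)=\sum_k\gamma_kz^{-k}\quad(\rho<|z|<\tau),\qquad\gamma_k\ge0.$$

Every root $\zeta$ is either *inner* ($|\zeta|\le\rho$) or *outer* ($|\zeta|\ge\tau$). Let $\mu_\zeta$ be its multiplicity, and write

$$\frac1{p(z)}=\sum_\zeta\sum_{j=1}^{\mu_\zeta}\frac{c_{\zeta,j}}{(z-\zeta)^j},\qquad
\beta_{\zeta,i}(k)=\binom ki\zeta^{k-i},\qquad
\ell_{\zeta,j}=\frac{p}{(z-\zeta)^j}(E)\,g .$$

Expanding the partial fractions gives

$$\gamma_k=\begin{cases}\displaystyle\sum_{\zeta\text{ inner}}\sum_jc_{\zeta,j}\beta_{\zeta,j-1}(k-1)&(k\ge1),\\[3mm]\displaystyle-\sum_{\zeta\text{ outer}}\sum_jc_{\zeta,j}\beta_{\zeta,j-1}(k-1)&(k\le0).\end{cases}\tag{6}$$

**LEMMA 4:** Let $0\le r_0\le r\le r_1\le m-d$. Put $r_\zeta=r_0$ for inner roots and $r_\zeta=r_1$ for outer roots. Then

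$$g(r)=\sum_{t=r_0}^{r_1-1}\gamma_{r-t}u(t)+\sum_\zeta h_\zeta(r), \tag{7}$$

where

$$h_\zeta(r)=\sum_{i=1}^{\mu_\zeta}\ell_{\zeta,i}(r_\zeta)\sum_{j=i}^{\mu_\zeta}c_{\zeta,j}\beta_{\zeta,j-i}(r-r_\zeta). \tag{8}$$

**PROOF:** The operator $E-\zeta$ lowers the second index of both $\ell_{\zeta,j}$ and $\beta_{\zeta,j}$ by one, and $\ell_{\zeta,0}=u$. Induction on $j$ therefore gives

$$\ell_{\zeta,j}(r)=\sum_{i=1}^j\ell_{\zeta,i}(r_0)\beta_{\zeta,j-i}(r-r_0)+\sum_{t=r_0}^{r-1}\beta_{\zeta,j-1}(r-t-1)u(t).$$

The same formula holds with $r_1$ in place of $r_0$ and with $-\sum_{t=r}^{r_1-1}$ as the last summation. Substitute the first version for inner roots, and the second for outer roots, into $g=\sum c_{\zeta,j}\ell_{\zeta,j}$. ■

The last lemma covers stretches on which the inequality is nearly an equation. Recall that a solution of a constant-coefficient recurrence is a sum of *components* $q_\zeta(r)\zeta^r$, with $q_\zeta$ a polynomial. If the solution is $O(\sigma^r)$ as $r\to+\infty$, then $q_\zeta=0$ for $|\zeta|>\sigma$ and $q_\zeta$ is constant for $|\zeta|=\sigma$. The reflected statement holds as $r\to-\infty$.

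**LEMMA 5:** Let $(\rho,\tau)$ be a gap such that no tied root has modulus $\rho$ or $\tau$. There is an $\varepsilon>0$ such that any regular interval with this gap, on which $U\le\varepsilon G$, contains $O(1)$ zeros of $g$.

**PROOF:** Otherwise there are admissible $g_i$ and regular intervals $J_i$ with this gap, on which $U_i\le G_i/i$ and the number of zeros tends to infinity.

Along any subsequence, take points $t_i\in J_i$ whose distance from the ends tends to infinity. Translate $t_i$ to $0$, and scale so that the largest of $G_i(0),\dots,G_i(\deg P-1)$ is $1$. The equation $sP(E)G_i=(U_i/G_i)G_i$ is a recurrence with bounded coefficients, whose extreme coefficients are bounded away from zero for large $i$. Hence $G_i(r)\le C^{|r|}$ on $J_i$.

By (3), a further subsequence of the $g_i$ converges pointwise on $\mathbf Z$ to a solution $g^*\ge0$ of $p(E)g^*=0$. The function $G^*=W(E)g^*$ is not identically zero and satisfies $P(E)G^*=0$. By (4), it is $O(\tau^r)$ at $+\infty$ and $O(\rho^r)$ at $-\infty$. Therefore

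$$G^*(r)=A\rho^r+B\tau^r, \tag{9}$$

and (4) also gives $A,B\ge0$. If only one term is present, say with base $\sigma$, then $g^*=O(\sigma^r)$ on all of $\mathbf Z$. As no other root has modulus $\sigma$, $g^*$ is then a positive multiple of $\sigma^r$. So if the $t_i$ are zeros, both terms of (9) must be present. This is already a contradiction if $\rho=0$ or $\tau=\infty$.

In the remaining case put $R_i(r)=G_i(r+1)/G_i(r)$. By what was just shown, there are a compact interval $\Lambda\subset(\rho,\tau)$ and a number $T$ such that, for $i\ge T$, every zero $r$ at distance at least $T$ from the ends of $J_i$ has $R_i(r)\in\Lambda$.

Successive ratios of (9) are related by the increasing map $\chi(R)=\rho+\tau-\rho\tau/R$. For some $\kappa>0$ we have $\chi(R)\ge R+2\kappa$ on $\Lambda$. Since every limit has the form (9), we may enlarge $T$ so that

$$R_i(r+1)\ge\chi(R_i(r))-\kappa$$

whenever $i\ge T$ and $r$ is at distance at least $T$ from the ends. In that range, $R_i(r)\ge R\in\Lambda$ implies $R_i(r+1)\ge R+\kappa$. Thus $R_i$ climbs through $\Lambda$ in boundedly many steps and never returns. This bounds the number of zeros, a contradiction. ■

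**PROOF (of Theorem 2):** By Lemma 2, it suffices to prove the following local statement, which will be used again in Section 3.

> (∗) If $p$ is inverse-positive and no tied root has modulus $\rho$ or $\tau$, then a regular interval $J=[r_0,r_1]$ with gap $(\rho,\tau)$ contains $O(1)$ zeros.

Call $r$ *active* if $U(r)>\varepsilon G(r)$, with $\varepsilon$ as in Lemma 5. If $J$ is not coherent, (5) shows that it has $O(1)$ active points, and Lemma 5 applies between them.

Let $J$ be coherent. Let $r'$ and $r''$ be the first and last active points of $[r_0,r_1-N-1]$. By Lemma 5 we may assume that they exist, and there are $O(1)$ zeros outside $[r',r'']$. We show that $g(r)>0$ for $r'+T\le r\le r''-T$, if the constant $T$ is large.

Suppose $\rho>0$. Since $p>0$ on the gap, $c_{\rho,\mu_\rho}>0$. All other inner roots have modulus less than $\rho$, so (6) gives $\gamma_k\ge c\rho^k$ for large $k$. Coherence gives $\ell_{\rho,i}(r_0)>0$, and the sums over $j$ in (8) are positive for large $r-r_0$. Hence $h_\rho(r)\ge0$. By (3), the other inner roots satisfy

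$$\sum_{\zeta\text{ inner},\ \zeta\ne\rho}|h_\zeta(r)|\le C\kappa^{T}G(r_0)\rho^{r-r_0} \tag{10}$$

for some $\kappa<1$ depending only on $p$. Because $r'$ is active, some $t'\in[r',r'+N]$ has

$$u(t')\ge2^{-N}\varepsilon G(r')\ge cG(r_0)\rho^{t'-r_0}.$$

So $\gamma_{r-t'}u(t')\ge cG(r_0)\rho^{r-r_0}$, which exceeds (10) for large $T$.

Suppose $\tau<\infty$. Now $c_{\tau,\mu_\tau}$ has sign $(-1)^{\mu_\tau}$, so $\gamma_k\ge c\tau^k$ for large negative $k$. In (8), both $\ell_{\tau,i}(r_1)$ and the sum multiplying it have sign $(-1)^i$ when $r_1-r$ is large. Hence $h_\tau(r)\ge0$. The other outer roots contribute at most $C\kappa^TG(r_1)\tau^{r-r_1}$ in absolute value. For a suitable $t''\in[r'',r''+N]$, this is exceeded by $\gamma_{r-t''}u(t'')\ge cG(r_1)\tau^{r-r_1}$.

Here $t'<r<t''$, and all remaining terms of (7) are nonnegative. Thus $g(r)>0$. ■

**PROOF (of Theorem 3):** Put $M=2d+D+1$, and fix an integer $q\ge1$, on which constants may now depend. We claim that the zeros of $g$ contain only $O(\log m)$ arithmetic progressions of length $M$ and step $q$.

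Aperiodicity enters through one observation. *If a solution $h$ of $p(E)h=0$ on $\mathbf Z$ vanishes at $d$ successive terms of a progression of step $q$, then it has no component at any positive root.* Indeed, along the progression $h$ satisfies a recurrence of order $d$ with roots $\zeta^q$, so it vanishes on the whole progression. If $\sigma$ is a positive root, then $\sigma^q\ne\zeta^q$ for every other root $\zeta$, so the component at $\sigma$ must be zero.

For such $h$ we have $W(E)h=0$, since $Q$ divides $W$. Now regard $G(r)$ as a linear form in $g(r),\dots,g(r+Dq+d)$. It vanishes whenever the forms $g(r+iq)$, $0\le i<d$, and $u(t)$, $r\le t\le r+Dq$, all vanish. It is therefore a linear combination of these forms, with coefficients independent of $r$. Consequently, if

$$r-dq,\ \dots,\ r,\ \dots,\ r+(D+d)q \tag{11}$$

are all zeros of $g$, then

$$U(t)\ge u(t)\ge cG(r)\quad\text{for some }t\in[r,r+Dq]. \tag{12}$$

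By Lemma 2, we need only count progressions (11) that lie within one regular interval $J$, at distance at least $2d+N+1$ from its ends. If $J$ is not coherent, (5) and (12) show that there are $O(1)$ of them, since each $t$ serves at most $Dq+1$ values of $r$.

Let $J$ be coherent. Apply the observation to the solutions in (6), using the last $d$ terms of (11) if $\rho>0$, and the first $d$ terms otherwise. We obtain a term $r^*$ with $\gamma_{r^*-t}>0$. As $|r^*-t|\le Mq$, in fact $\gamma_{r^*-t}\ge c$. Since $g(r^*)=0$, equations (7), (8) and (12) give

$$G(r)\le Cm^d\big(G(r_0)\rho^{r-r_0}+G(r_1)\tau^{r-r_1}\big).$$

Let $\Phi(r)=G(r)\rho^{-r}$, which increases on $J$, and $\Psi(r)=G(r)\tau^{-r}$, which decreases. We have shown that

$$\Phi(r)\le Cm^d\,\Phi(r_0)\quad\text{or}\quad\Psi(r)\le Cm^d\,\Psi(r_1). \tag{13}$$

On the other hand, $U(t)$ is a fixed linear combination of the values of $(E-\rho)G$ at $t,\dots,t+d-1$, and likewise of the values of $(E-\tau)G$. So (12) yields

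$$\Phi(r+Dq+d)\ge(1+c)\Phi(r),\qquad\Psi(r+Dq+d)\le(1-c)\Psi(r).$$

Each alternative in (13) can therefore hold for only $O(\log m)$ of our progressions. This proves the claim.

Given $\delta>0$, Szemerédi's theorem [10] supplies an $H$ such that any $\delta H$ or more of $H$ consecutive integers contain an $M$-term progression. Its step is less than $H$. Cut $I_m$ into blocks of length $H$. By the claim, only $O_H(\log m)$ blocks contain $\delta H$ or more zeros. Hence $\limsup K_p(m)/m\le\delta$. ■

It remains to construct the examples for Theorem 4.

**PROOF (of Theorem 4):** Reversing the rows replaces $p$ by $z^dp(1/z)$ and reverses the sign of the derivative at the corresponding root. We may therefore assume $p=(z-\rho)\sum_i b_iz^i$ with $\sum_i b_i\rho^i>0$. Consider

$$g(r)=\rho^r\big(F(r)-\cos2\pi(r\alpha+\xi)\big),\qquad v(r)=F(r+1)-F(r).$$

Then $p(E)g(r)=\rho^{r+1}\sum_ib_i\rho^iv(r+i)$. This is positive provided that $v>0$ and all ratios $v(r+1)/v(r)$ are sufficiently close to $1$.

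(a) Replacing $\alpha$ by $-\alpha$ if necessary, write $\alpha=h/q-\delta$, where $h$ is an integer and $\delta=\|q\alpha\|/q$. Take

$$\xi=\frac1{2q},\qquad x(r)=\xi-r\delta,\qquad F(r)=\cos2\pi x(r).$$

On $I_m$ we have $1/(4q)\le x(r)\le1/(2q)$. Thus $\|r\alpha+\xi\|=\|rh/q+x(r)\|\ge x(r)$, with equality when $q$ divides $r$. So $g\ge0$, and $g$ has at least $m/q$ zeros. Finally,

$$v(r)=2\sin(\pi\delta)\sin2\pi\big(x(r)-\delta/2\big)$$

is positive, with successive ratios $1+O(q\delta)$. Hence $g$ is admissible when $\|q\alpha\|$ is small.

(b) Let $q_k$ be the continued-fraction denominators of $\alpha$, and put $\eta_k=\|q_k\alpha\|$. For large $k$ we have the standard relations

$$\|r\alpha\|\ge\eta_k\ \ (0<r<q_{k+1}),\qquad\eta_k-\eta_{k+1}\ge\eta_{k+2},\qquad q_{k+1}-q_k\ge q_{k-1}.$$

Bad approximability gives $q_{k+1}\asymp q_k$ and $\eta_k\asymp1/q_k$.

Take $\xi=0$ and prescribe $F(q_k)=\cos2\pi\eta_k$. The increments $F(q_{k+1})-F(q_k)$ are positive and of order $q_k^{-2}$. We can realize them by setting

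$$v(r)=c_0r^{-3}+t_k\min(r-q_k,\ q_{k+1}-r)\qquad(q_k\le r\le q_{k+1}),$$

with $c_0>0$ small and $0\le t_k=O(q_k^{-4})$. Then $v(r+1)/v(r)=1+O(1/r)$. For $q_k\le r<q_{k+1}$ we have $F(r)\ge\cos2\pi\eta_k\ge\cos2\pi r\alpha$. So, after a fixed translation, $g$ is admissible on every $I_m$. Its zeros at the points $q_k$ give the bound $c\log m$.

If $\alpha$ is not badly approximable, then $m/q$ in (a) can be made arbitrarily large. Thus $K_p$ is unbounded in either case. ■

## 3. EXAMPLE: A FIVE-TERM INEQUALITY

Let $0<\theta<\pi$ and $0<\sigma\le1$, and take

$$p(z)=(z-1)(z-\sigma)Q(z),\qquad Q(z)=z^2-2z\cos\theta+1. \tag{14}$$

The roots $e^{\pm\mathrm i\theta}$ are tied. For $\sigma=1$, condition (2) says that the columns are concave after smoothing with weights $(1,-2\cos\theta,1)$.

**THEOREM 5:** For the polynomials (14):

(a) If $\sigma=1$, then $K_p(m)\le8\pi/\theta$.

(b) If $\theta/2\pi$ is badly approximable and $\sigma<1$ is sufficiently close to $1$, then $K_p(m)\asymp\log m$.

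(c) For any sequence $\varepsilon_m\to0$, there are $\theta$ and $\sigma$ such that $K_p(m)=o(m)$ but $K_p(m)\ge\varepsilon_mm$ infinitely often.

**PROOF:** From $Q(z)-(1-z)^2=Q(1)z$ we obtain

$$\frac1{(1-z)^2Q(z)}=\sum_{k\ge0}S_kz^k,\qquad Q(1)S_k=k+2-\frac{\sin(k+2)\theta}{\sin\theta}>0. \tag{15}$$

For (a), let $k\ge2$ and $\kappa=(1-\cos k\theta)/(1-\cos\theta)$. The polynomial

$$B(z)=1+z^{2k}-2(1-\kappa)z^k-\kappa(z^{k-1}+z^{k+1})$$

vanishes doubly at $1$ and vanishes at $e^{\pm\mathrm i\theta}$. The quotient $B/p$ is palindromic of degree $2k-4$, and its first $k-1$ coefficients are $S_0,\dots,S_{k-2}$. All its coefficients are thus positive, so $B(E)g>0$ for admissible $g$. It follows that two zeros of $g$ can be $2k$ apart only if $\kappa>1$. As $r$ ranges over the zeros in one class modulo $4$, the angles $r\theta/2$ are therefore more than $\theta$ apart on the circle. Each class contains at most $2\pi/\theta$ zeros, proving (a).

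Next we show that $p$ is inverse-positive for $\sigma<1$ near $1$. It is positive on the gaps $(0,\sigma)$ and $(1,\infty)$. The coefficient of $z^k$ in the expansion of $1/p$ on $|z|<\sigma$ is

$$\sigma^{-k-1}\Big(S_k\sigma^k+(1-\sigma)\sum_{j<k}S_j\sigma^j\Big)>0.$$

The coefficient of $z^{-k-4}$ on $|z|>1$ is

$$S_k-(1-\sigma)\sum_{j<k}S_j\sigma^{k-1-j}=\frac{1+\sigma+\dots+\sigma^k}{Q(1)}+O(1),$$

where, by (15), the error is uniform in $k$ and $\sigma$. The right side is positive for all $k$ beyond a fixed $k_0$, once $\sigma$ is near $1$. For each $k\le k_0$ the left side tends to $S_k>0$ as $\sigma\to1$. This proves inverse-positivity.

Part (c) now follows from Theorems 3 and 4(a). Choose the partial quotients of $\alpha=\theta/2\pi$ successively, so large that $m=\lfloor1/(4\|q_k\alpha\|)\rfloor$ satisfies $\varepsilon_m\le1/q_k$. Then choose $\sigma$ near $1$.

The lower bound in (b) is Theorem 4(b). For the upper bound, let $g$ be admissible and put $\omega=e^{\mathrm i\theta}$. All roots are simple, so we abbreviate $\ell_{\zeta,1}$ and $c_{\zeta,1}$ to $\ell_\zeta$ and $c_\zeta$. Note that $c_1>0>c_\sigma$, and that $\ell_1$ increases with increments $u$. We ignore zeros in the last four rows.

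On a regular interval with more than $N$ points where $\ell_1<0$, we have $(E-\sigma)G=(1+E)^N\ell_1<0$, so the gap is $(0,\sigma)$. By (∗) and Lemma 2, only $O(1)$ zeros have $\ell_1<0$. Deleting initial rows, we may assume $g(0)=0$ and $\ell_1\ge0$.

Write $g(r)=T_r(r\theta)+V(r)$, where

$$T_r(\phi)=c_1\ell_1(r)+2\operatorname{Re}\big(c_\omega\ell_\omega(r)\omega^{-r}e^{\mathrm i\phi}\big),\qquad V(r)=c_\sigma\ell_\sigma(r).$$

The coefficients (6) for the gap $(1,\infty)$ are nonnegative, and the powers of $\omega$ are dense in the circle. Hence $c_1\ge2|c_\omega|$, and

$$T_{r+1}(\phi)-T_r(\phi)=u(r)\big(c_1+2\operatorname{Re}(c_\omega\omega^{-r-1}e^{\mathrm i\phi})\big)\ge0.$$

Let $A_r=\max T_r$. This is nondecreasing, is positive for $r\ge1$, and bounds $|T_r|$, $|T_r''|$ and $c_1\ell_1(r)$. From $V(r+1)=\sigma V(r)+c_\sigma u(r)$ and $|V(0)|\le A_0$ we get

$$-CA_r\le V(r)\le\sigma^rA_r. \tag{16}$$

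Let $X\le m/2$ be a large integer. For $X/2\le r\le X$,

$$T_X(r\theta)\ge T_r(r\theta)\ge-V(r)\ge-\sigma^{X/2}A_X.$$

By bad approximability, these angles $r\theta$ come within $C/X$ of every angle. Expanding $T_X$ about its minimum point gives $\min T_X\ge-CA_X/X^2$.

Now suppose $r\in[2X,4X]$ is a zero. Lemma 4, for the gap $(1,\infty)$ and with $r_0=X$, gives

$$0\ge T_X(r\theta)+\sigma^{r-X}V(X).$$

By (16), $T_X(r\theta)\le C\sigma^XA_X$. The sinusoid $T_X$ therefore has amplitude at least $A_X/3$, and at $r\theta$ it is within $CA_X/X^2$ of its minimum. So $r\theta$ lies within $C/X$ of the minimum point. But the angles $r\theta$ with $2X\le r\le4X$ are at least $c/X$ apart. Thus $[2X,4X]$ contains $O(1)$ zeros, and summing over powers of two proves (b). ■

Part (c) shows that no rate common to all $p$ can be added to Theorem 3. Part (a) shows that Theorem 4 needs its hypothesis that the positive root is simple.

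We can also settle the opening question about moving averages. For positive weights $(w_0,w_1,w_2)$, the polynomial is $p=(z-1)^2(w_0+w_1z+w_2z^2)$, which is positive at every positive $\lambda\ne1$. By Theorem 1, any root off the unit circle makes $K_p(m)$ grow linearly. All roots lie on the circle exactly when

$$w_0=w_2\quad\text{and}\quad w_1\le2w_0,$$

and then $K_p(m)\le16$. For $w_1<2w_0$ this is Theorem 5(a). For $w_1=2w_0$, an admissible function is strictly convex on each parity class, and so has at most four zeros.

## APPENDIX: SCOPE OF THE HYPOTHESES

The finiteness of Player 2's strategy set is inessential. Suppose there is an arbitrary set of uniformly bounded columns satisfying (2), and let $v$ be the most that Player 1 can guarantee. For each finite set of columns, consider the strategies that use at most $K_p(m)$ rows and guarantee $v$ against those columns. These compact sets have the finite intersection property, so one such strategy guarantees $v$ against all columns.

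Aperiodicity, however, cannot be omitted from Theorem 3. Let

$$p(z)=(1-z^2)(64-16z+z^3).$$

On the positive axis, $p$ is positive only on $(0,1)$, and it has no root in the open unit disk. We have

$$\frac{64}{64-16z+z^3}=\sum_k b_k(z/4)^k,$$

where $(b_0,b_1,b_2,b_3)=(1,1,1,0)$ and $b_k=b_{k-1}-b_{k-3}$, so that $|b_k|\le2^k$. The Taylor coefficients of $64/p$ are the partial sums of $b_k4^{-k}$ over a parity class. Each is at least $1/4-\sum_{k\ge4}2^{-k}>0$, so $p$ is inverse-positive.

Now put $g(r)=5^m-5^r$ for even $r$, and $g(r)=0$ for odd $r$. The even and odd parts of $p$ both vanish at $1$ and are both negative at $5$. Hence $g$ is admissible, and $K_p(m)\ge m/2$.

Inverse-positivity is thus necessary for sublinear growth for every $p$, but is not sufficient without aperiodicity. We leave open the exact criterion in that case, and also the criterion for boundedness when a root is tied to a multiple positive root.
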